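# Fewer Rounds, Costlier Scores: Black-Box Limits on Re-encoding Autoregressive Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the worst case, re-encoding a target saves sampling rounds only at an exponential price in the work of evaluating its score. We prove this for $n$-bit targets in a black-box model. Work counts a network's calls to the target's next-bit probabilities, and the training objective makes no such calls. The sampler must succeed with every function whose training loss is at most $\varepsilon$ above the network's. The encoder, noise process, bounded loss and decoder are otherwise arbitrary, and all may be trained. If $W$ bounds the work, the trained bits and the sampler's calls, then some target requires $T\log(nW/\varepsilon)\log(n/\varepsilon)=\Omega(n)$, where $T$ is the number of rounds. Polynomial resources therefore require nearly as many rounds as autoregression. For a fixed squared-loss objective and sampler, the second logarithm disappears when the network is polynomially more accurate than the sampler requires. Under that accuracy condition, the best lossless encoding for Gaussian scores needs $\Theta(n/\log M)$ rounds at resource budget $n^C\le M\le 2^n$. A layout of geometrically separated scales attains this rate.

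## 1 Introduction

A generative model chooses how to represent its data before it samples. Anonymous (2027) shows that this choice affects the optimal number of score queries: two Blackwell-equivalent targets, arranged differently across smoothing scales, can have a diverging ratio of costs. Latent diffusion, learned tokenizers and new noise processes all try to exploit this freedom. How many sequential steps can the best representation save?

Existing query bounds fix the representation. With Gaussian noise in the original coordinates and sufficiently accurate scores, $\widetilde\Theta(\sqrt d)$ queries are necessary and sufficient (Xun & Price, 2026; Chen et al., 2026; Wang & Zhang, 2026). These bounds also charge one unit for a score, however hard it is to compute. A comparison of representations must account for that computation, because re-encoding changes the function the network evaluates.

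We use autoregression as the benchmark. Let $P$ be a law on $\{0,1\}^n$ with an oracle for its next-bit probabilities, so that $n$ oracle calls produce a sample. An objective turns a data point into a network input $V$ and a label $A$. It assigns a function $f$ the loss

$$\mathcal L_P(f)=\mathbb E\,\ell(f(V),A),\qquad X\sim P,\quad (V,A)\sim K(\cdot\mid X).\tag{1}$$

In denoising score matching, $V$ contains a noise level and a noisy encoding of $X$, and $A$ is the noise (Vincent, 2011).

A network may call the oracle $W$ times per evaluation. When $W\ge n$, it can generate an entire sample internally, so the sequential nature of $P$ is no obstacle by itself. The issue is whether a small training loss can force the network to deliver such a sample. Three results answer this.

- Theorem 1 covers every bounded objective that makes no oracle calls, and allows every component to be trained. If sampling accuracy must follow from the training loss, polynomial resources require $\Omega(n/\log^2 n)$ rounds. The network need not approximate the true score.
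- Theorem 2 removes one logarithm for a fixed squared-loss objective and sampler, provided the network is polynomially more accurate than the sampler requires. A $T$-round sampler then needs resources $\exp(\Omega(n/T))$.
- Theorem 3 determines the optimum over all lossless encodings for Gaussian scores, under the same kind of accuracy condition. Placing consecutive blocks at separated scales is optimal up to a constant factor.

The main lower bound uses targets whose entropy varies unpredictably from block to block. To generate a long segment in one call, the network input must supply about the right amount of information at every block. With too little, the network cannot locate the training example. With too much, the sampler cannot construct a plausible input. Nearly correct guesses become exponentially rare with the length of the segment. We use this to replace any network by one with nearly the same loss that reveals only a few new blocks per round.

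All lower bounds are relative to the oracle. They do not apply to an objective that runs the autoregressive model, as distillation does. Section 5 shows that this restriction is necessary.

## 2 Model and optimal round complexity

Throughout, $n\ge2$, all spaces are standard Borel, and all maps are measurable. Constants $c,C$ are positive and absolute, and may change between lines.

Given a prefix, the **next-bit oracle** of $P$ returns the conditional probability that the next bit is one. It returns $1/2$ on prefixes of probability zero. A **system** has three parts.

1. An **objective** is a Markov kernel $K$ and a loss $\ell\in[0,1]$ as in (1). Neither calls the oracle. Any encoder, noise schedule or conditioning variable is part of $K$.
2. A **network of work $W$** is a deterministic procedure $e$ that computes $e_P(v)$ with at most $W$ adaptive oracle calls.
3. A **sampler** makes calls in $T$ rounds, either to a function $f$ or directly to the oracle. It chooses each round's calls from its private randomness and earlier replies. It then outputs a string. Any decoder is part of the sampler.

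All other computation is free. The system **generates $P$ with margin $\varepsilon$** if the output is within total variation (TV) distance $1/2$ of $P$ for every $f$ satisfying

$$\mathcal L_P(f)\le \mathcal L_P(e_P)+\varepsilon.\tag{2}$$

We model training with $W$ bits of parameters as choosing, with full knowledge of $P$, from a fixed list of at most $2^W$ systems.

**Theorem 1 (Rounds required by trained representations).** *Let $T,W\ge1$ be integers and $0<\varepsilon\le1$. Consider a list of at most $2^W$ systems, each with network work at most $W$, at most $T$ rounds, and at most $W$ sampler calls. Suppose every target with next-bit probabilities in $\{0,\frac12,1\}$ is generated with margin $\varepsilon$ by some system in the list. Then*

$$T\,\log(nW/\varepsilon)\,\log(n/\varepsilon)\ge cn.\tag{3}$$

At inverse-polynomial margin, a constant number of rounds thus requires $W=\exp(\Omega(n/\log n))$.

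Condition (2) includes the usual assumption on score error. Suppose labels lie in the unit ball of $\mathbb R^D$, and put

$$m_P(v)=\mathbb E[A\mid V=v],\qquad \operatorname{err}_P(f)^2=\mathbb E|f(V)-m_P(V)|^2 .$$

A sampler **tolerates error $\eta$** if it has TV error at most $1/2$ for every $P$ and every $f$ with $\operatorname{err}_P(f)\le\eta$. Project outputs onto the unit ball and take $\ell=|f-A|^2/4$. A network of error $\eta/2$, paired with such a sampler, then has margin $3\eta^2/16$.

**Theorem 2 (The sharp exponent for regression).** *There is an absolute $c_0>0$ with the following property. Fix a kernel $K$ with labels in the unit ball of $\mathbb R^D$. Fix a sampler that uses $T\ge1$ rounds and at most $Q\ge T$ calls, and tolerates error $\eta\in(0,1]$. Suppose a list of at most $2^W$ networks of work $W\ge1$ contains, for every $P$, a network of error at most $c_0(\eta/Q)^5$. Then*

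$$T\,\log(nWQ/\eta)\ge cn.\tag{4}$$

We next specialize to Gaussian scores. A **lossless encoding** is a kernel $x\mapsto U\in\mathbb R^D$, independent of $P$, from which $x$ can be recovered. It takes every family of targets to a Blackwell-equivalent family (Blackwell, 1953).

Choose any training law for a shared scale $\sigma>0$. Let $s_\sigma$ be the score of $U+\sigma\xi$, where $\xi\sim\mathcal N(0,I_D)$. We measure normalized score error per coordinate:

$$\operatorname{err}_P(\widehat s)^2=D^{-1}\,\mathbb E\,\big|\sigma\widehat s_\sigma(U+\sigma\xi)-\sigma s_\sigma(U+\sigma\xi)\big|^2 .\tag{5}$$

Let $T^*(n,M)$ be the least number of rounds, over all dimensions, lossless encodings and scale laws, subject to two requirements:

- One sampler makes at most $M$ calls and tolerates error $1/M$.
- A list of at most $2^M$ networks of work $M$ attains error $M^{-11}$ for every $P$.

**Theorem 3 (The best equivalent layout).** *For an absolute constant $C$ and all integers $n^C\le M\le 2^n$,*

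$$T^*(n,M)\asymp \frac{n}{\log M}.\tag{6}$$

*The upper bound uses a deterministic encoding, one network for all targets, and one score call per round.*

## 3 Hidden entropy profiles and round lower bounds

**Random tables.** Let $h$ be a positive multiple of four, and suppose $h(3N+1)\le n$. Split a string into blocks $x_0,x_1,\dots,x_N$ and unused padding. The first block has $h$ bits. For $k\ge1$, write $x_k=(y_k,z_k)$, where $y_k$ has $h$ bits and $z_k$ has $2h$ bits. A $k$-prefix is $x_{\le k}=(x_0,\dots,x_k)$.

For $1\le k\le N$, a table $F$ has an entry of **level $k$** at each $(k-1)$-prefix, which we call its address. Under the prior, entries are independent. Each prescribes a uniformly random value for $y_k$. With probability $1/2$, it also prescribes an independent uniform value for $z_k$.

The target $P_F$ copies prescribed bits and draws all other bits uniformly. A next-bit call is answered by reading at most $N$ entries along the prefix, stopping at the first mismatch. A **branch** consists of all strings and addresses with a given first block. Every branch has probability $2^{-h}$ under every $P_F$.

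**Weights.** Fix a kernel $K$. Let $\mu$ be the law of $V$ when $X$ is uniform, and let $w_v(x)$ be the density of $V$ given $x$ with respect to $\mu$. Choose a version whose average over $x$ is one at every $v$. Write $\bar w_v(u)$ for its average over extensions of $u$, and define

$$\omega(u)=P_F(u)\,\bar w_v(u),\qquad Z_k=\sum_{k\text{-prefixes }u}\omega(u).\tag{7}$$

These depend on $v$ and on the entries $F_{\le k}$ of level at most $k$. We have $Z_0=1$ and $\int Z_k\,d\mu=1$. Averaging one entry makes the next block uniform. Hence, for fixed $v$, the total weight of the descendants of any prefix is a nonnegative martingale under the prior.

The **training law** draws $F$, then $X\sim P_F$, then $(V,A)\sim K(\cdot\mid X)$. Bayes' rule gives a second description of it. The string $X$ is uniform, and the entries are independent given $(X,V,A)$. Entries off the path of $X$ have their prior law. Each entry on the path prescribes the correct $y_k$, and a fair coin decides whether it also prescribes the correct $z_k$.

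**A substitute network.** Fix an integer $L\ge1$ and put $\gamma=2^{-h/4}$. Given $v$, search the table in stages $k=0,\dots,N-1$. The initial candidates are all $0$-prefixes. Keep a stage-$k$ candidate $u$ if both of the following hold:

- **(R1)** Its weight exceeds $\gamma$ times the total weight of the stage-$k$ candidates.
- **(R2)** Either $k<L$, or $\omega(u_{\le j})>2^h\,\omega(u_{\le k-L})$ for some $k-L<j\le k$.

Read the entries at the kept prefixes. Their children are the next candidates. At most $1/\gamma$ prefixes are kept at each stage.

Let $\widetilde F$ be an independent table with the prior law. For a procedure $e$ that reads table entries, define its **substitute** $\widetilde e$ as follows. On input $v$, perform the search. Then run $e$ on the table that equals $F$ at the entries read by the search and $\widetilde F$ elsewhere.

**Lemma 4 (Substitution preserves the loss).** *Let $e$ be a fixed procedure reading at most $r$ entries. Under the training law,*

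$$\big|\mathbb E\,\ell(\widetilde e(V),A)-\mathbb E\,\ell(e(V),A)\big|\le N2^{-L}+rN\gamma+rN^22^{-h}.$$

Rule (R2) demands a large increase of a martingale every $L$ levels. An input chosen without seeing those levels rarely produces one.

**Lemma 5 (Limited progress per round).** *Let $N=TL+1$. Fix arbitrary entries in some set of branches, and draw all other entries from the prior. Let a sampler make at most $W$ calls in $T$ rounds to $\widetilde e$ and the oracle. The probability that its output lies in the support of $P_F$ and outside the fixed branches is at most $(W+1)2^{-h}/\gamma$.*

**Removing trained parameters.** Both lemmas concern systems chosen before the table. The next lemma replaces trained parameters by a small set of fixed entries. It is a form of the presampling method of Unruh (2007) and Coretti et al. (2018). For a partial table $\phi$, let $F_\phi$ agree with $\phi$ and have fresh prior entries elsewhere.

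**Lemma 6 (Presampling).** *Let $F$ be any finite table of independent entries, and let $\alpha=\alpha(F)\in\{0,1\}^W$. Consider a randomized test that receives $(\alpha,\phi)$ and reads at most $r$ entries. For each integer $J\ge1$, there is a random partial table $\phi\subseteq F$, with at most $Jr$ entries, such that replacing $F$ by $F_\phi$ in the test changes the joint law of $(\alpha,\phi,\text{output})$ by at most $\sqrt{W/J}$ in TV. The test's coins are independent of $(F,\phi)$.*

**From these lemmas to the round bound.** Take $L\asymp\log(n/\varepsilon)$ and $h\asymp\log(nW/\varepsilon)$. The substitute then satisfies (2) with probability at least $\varepsilon/4$, yet it rarely produces a valid sample outside the fixed branches. This is a contradiction whenever $TL+1$ levels fit in $n$ bits. Appendix A proves the lemmas, and Appendix B completes Theorem 1.

## 4 Exchanged blocks and the sharp exponent

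The preceding argument waits $L$ levels for an entropy guess to fail. For accurate regression, one level suffices.

In this section every entry prescribes $y_k$ and leaves $z_k$ free. The weights (7) and their martingale property are unchanged. Put

$$m_k(v)=\mathbb E[A\mid V=v,\ F_{\le k}],$$

computed by Bayes' formula and set to zero where $Z_k=0$. The true regression function is $m_N$.

Suppose that revealing level $k$ raises the total weight only moderately. Then the input says little about $y_k$. Consider a second target that leaves $y_k$ free and prescribes $z_k$. This exchange has two effects. The network can no longer locate the training example, because it faces about $2^h$ choices for $y_k$. The example's weight is nevertheless $2^h$ times larger, because $z_k$ is longer than $y_k$.

A deep subtree that matters for the first target therefore becomes both dominant and inaccessible for the second. A network that is accurate on a mixture of the two targets must predict that subtree's contribution without reading it.

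**Lemma 7 (One level suffices).** *Suppose a list of at most $2^W$ networks of work $W$ attains error $\eta_0$ for every target. Put $\eta_1^2=\eta_0^2+16nW2^{-h/4}$. For $1\le k\le N$, $\Gamma\ge1$ and $0<\lambda\le\frac12$, the training law satisfies*

$$\begin{aligned}
\mathbb E\big[|m_N(V)-m_k(V)|^2;\ Z_k\le\Gamma Z_{k-1}\big]\le{}&12\cdot2^{-h/4}+8\eta_1+16\lambda\\
&+10\sqrt{\Gamma\Big(\frac{\eta_1}{\sqrt\lambda}+4nW\Gamma2^{-h}+\frac{2^{1-h/2}}{\lambda}\Big)} .
\end{aligned}\tag{8}$$

We may therefore answer each query with $m_k$ at the first level where $Z_k\le\Gamma Z_{k-1}$. By Markov's inequality, a round then usually reveals only one new level. Appendix C proves the lemma and Theorem 2.

## 5 Optimal sampling with separated scales

Pad the string with zeros and divide it into $T=\lceil n/b\rceil$ blocks $x_1,\dots,x_T$ of $b$ bits. Let $\mathbf e_a$ denote the standard basis vector of $\mathbb R^{2^b}$ indexed by a block value $a$. For a large integer $q$, encode

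$$U(x)=\sum_{t=1}^T q^{-t}\,\mathbf e_{x_t}.\tag{9}$$

At scale $q^{-t}$, earlier blocks are almost perfectly visible and later blocks are almost invisible. The score is essentially determined by the conditional law of block $t$, which takes fewer than $2^b$ oracle calls to compute. One score evaluation also recovers that law. Choosing $b\asymp\log M$ attains (6), as Appendix D shows.

This layout adapts the separated geometric scales of Anonymous (2027). There, separation is the more expensive arrangement for a product family. For general autoregressive targets, with evaluation work included, it is optimal.

**Objectives that call the target.** Suppose the objective could call the oracle on all prefixes of its data point. For a target with next-bit probabilities in $\{0,\frac12,1\}$, form $V$ by replacing each prescribed bit of $X$ with a fresh fair bit. Take $A=X$ and the zero-one loss.

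Then $V$ is uniform, and a network of work $n$ recovers $X$ from $V$ with zero loss. For any $f$, the output $f(V)$ has TV error at most $\mathcal L_P(f)$. One round suffices, with margin $1/2$. This is a simple form of distillation (Luhman & Luhman, 2021). Together with Theorem 1, it shows that oracle access inside the objective reduces the resources for one round from $\exp(\Omega(n/\log n))$ to $n$.

## 6 Related work

Anonymous (2027) compares equivalent product targets under a shared smoothing scale and fresh Gaussian observation noise. That comparison motivates our question, although our lower bounds concern errors measured under the training law. Xun & Price (2026), Wang & Zhang (2026) and Chen et al. (2026) prove lower bounds by constructing accurate but uninformative score estimates. Kou & Wang (2026) treat parallel rounds, including a linear bound for anisotropic boxes. Chen & Wang (2026) separate masked diffusion from uniform and Gaussian diffusion. These works fix the corruption process, while our bounds range over all encoders and processes that make no oracle calls.

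Ghio et al. (2024) and Montanari & Vu (2025) study distributions whose denoising problems are computationally hard. The closest antecedent of our substitution argument is the latter work. It constructs drifts with nearly optimal loss among efficient algorithms that nevertheless generate poor samples. That result concerns the Gaussian diffusion process. Theorem 1 treats arbitrary bounded objectives and samplers in an oracle model, and quantifies the rounds they need.

Several tools come from earlier work. Reading likely oracle entries and simulating the rest follows Impagliazzo & Rudich (1989) and Barak & Mahmoody (2009). Level-by-level progress bounds are standard for sequential oracle computations (Mahmoody et al., 2011). The second description of the training law is a size-biased path construction (Lyons et al., 1995). To our knowledge, rule (R2), the exchange of blocks and the resulting tradeoffs are new.

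## 7 Conclusion

In the black-box model, a representation with polynomial resources saves at most a factor $O(\log^2 n)$ over autoregression in the worst case. This holds whenever the objective does not call the target and sampling accuracy must follow from the training loss. For sufficiently accurate Gaussian scores, the optimal saving at budget $M$ is $\Theta(\log M)$, and separated scales attain it. We do not know whether the second logarithm in Theorem 1 is necessary.

## References

- Anonymous. Equivalent targets, different sampling costs: Precision and scale geometry of noisy scores. Submitted to ICLR, 2027.
- B. Barak and M. Mahmoody. Merkle puzzles are optimal. CRYPTO, 2009.
- D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24, 1953.
- F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
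- S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- S. Coretti, Y. Dodis, S. Guo and J. Steinberger. Random oracles and non-uniformity. EUROCRYPT, 2018.
- D. Ghio, Y. Dandi, F. Krzakala and L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS* 121, 2024.
- R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. STOC, 1989.
- Y. Kou and Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
- E. Luhman and T. Luhman. Knowledge distillation in iterative generative models for improved sampling speed. arXiv:2101.02388, 2021.
- R. Lyons, R. Pemantle and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability* 23, 1995.
- M. Mahmoody, T. Moran and S. Vadhan. Time-lock puzzles in the random oracle model. CRYPTO, 2011.
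- A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.
- D. Unruh. Random oracles and auxiliary input. CRYPTO, 2007.
- P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation* 23, 2011.
- S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
- Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A Substitution, progress and presampling

### A.1 Proof of Lemma 4

Say that $e$ **reaches** a prefix $u$ if it reads an entry whose address equals or extends $u$. This event does not depend on the entries at those addresses, because it is decided before the first of them is read.

Fix $j$, and let $\mathcal U$ be a set of $j$-prefixes determined by $(v,F_{\le j})$. Averaging $\sum_{x\text{ extending }u}P_F(x)w_v(x)$ over the entries at and below $u$ gives $\omega(u)$. Therefore

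$$\mathbb P\{X_{\le j}\in\mathcal U,\ e\text{ reaches }X_{\le j}\}
=\mathbb E_{\rm prior}\int\sum_{u\in\mathcal U}\omega(u)\,\mathbf 1\{e\text{ reaches }u\}\,d\mu .$$

A run reaches at most $r$ distinct $j$-prefixes. Since $\int Z_i\,d\mu=1$, for fixed $i\le j$ and $\theta>0$ we obtain

$$\mathbb P\{\omega(X_{\le j})\le\theta Z_i,\ e\text{ reaches }X_{\le j}\}\le r\theta.\tag{10}$$

Form $F'$ from $F$ by redrawing from the prior every entry on the path of $X$ that the search did not read. Given $(X,V,A)$, the entries of $F$ are independent. Conditioning further on the search transcript leaves the laws of the unread entries unchanged. Thus $F'$ has the same conditional law as the table used by $\widetilde e(V)$.

The runs of $e$ on $F$ and $F'$ agree unless the search discards some $X_{\le k}$ and the run on $F$ reaches it. We bound this event in three cases.

1. **Rule (R1) fails.** Then $\omega(X_{\le k})\le\gamma Z_k$. Summing (10) over $k$ gives $rN\gamma$.

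2. **Rule (R2) fails, and $\omega(X_{\le j})\le2^{-h}\omega(X_{\le k-L})$ for some $k-L<j\le k$.** Then $\omega(X_{\le j})\le2^{-h}Z_{k-L}$, and $e$ reaches $X_{\le j}$. Summing (10) over $(j,k)$ gives $rN^22^{-h}$.

3. **All $L$ ratios $\omega(X_{\le j})/\omega(X_{\le k-L})$ lie in $(2^{-h},2^h]$.** Condition on $(X,V)$ and reveal the coins along the path in order. The weights are positive almost surely. Each fair coin selects between two values of the next weight whose ratio is $2^{2h}$. At most one of them lies in the required window. The probability is at most $2^{-L}$ for each $k$.

Adding these bounds and using $\ell\in[0,1]$ proves the lemma. ∎

### A.2 Proof of Lemma 5

Condition on $\widetilde F$ and the sampler's coins. Call an entry *fresh* if it lies outside the fixed branches. Let $\mathcal G_t$ be the event that, for each $s\le t$, answering round $s$ reads no fresh entry of $F$ with level above $sL$.

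Put $k=(t-1)L$. The event $\mathcal G_{t-1}$ is determined by the fresh entries of level at most $k$. On that event, so are the calls in round $t$. Condition on these entries.

Consider a call to $\widetilde e$. Its kept $k$-prefixes are now determined, and there are at most $1/\gamma$ of them. To read a fresh entry above level $k+L$, the search must keep a $(k+L)$-prefix outside the fixed branches. By (R2), one of the kept $k$-prefixes $u$ outside those branches must have a descendant of weight greater than $2^h\omega(u)$. The maximal inequality for nonnegative martingales bounds this probability by $2^{-h}$ for each $u$.

A direct oracle call reads a fresh entry above level $k+1$ only if it contains the prescribed value of $y_{k+1}$. This has probability at most $2^{-h}$.

Summing over calls gives $\mathbb P(\mathcal G_T^c)\le W2^{-h}/\gamma$. On $\mathcal G_T$, the output is determined by the fresh entries of level at most $N-1$. If it lies outside the fixed branches, it contains the prescribed $y_N$ with probability $2^{-h}$. ∎

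### A.3 Proof of Lemma 6

Run the test $J$ times on the same $(F,\alpha)$ with independent coins. Give run $i$ the partial table $\phi_i$ of entries read in earlier runs. Let $\mathsf H_i$ record its coins and reads.

Compare this experiment with a reference experiment in which $\alpha$ is uniform and independent of $F$. The relative entropy between the two laws of $(F,\alpha)$ is $W\log2$. By data processing and the chain rule, there is an $i\le J$ for which the mean conditional relative entropy of $\mathsf H_i$ given $(\alpha,\mathsf H_{<i})$ is at most $W/J$.

In the reference experiment, conditioning on $(\alpha,\mathsf H_{<i})$ fixes $\phi_i$ and leaves the other entries with their prior law. Its conditional law for run $i$ is therefore that of a run on $F_{\phi_i}$. Pinsker's and Jensen's inequalities give the claim with $\phi=\phi_i$. ∎

## B Proof for trained representations

Set $L=\lceil\log_2(4n/\varepsilon)\rceil$ and $N=TL+1$. Let $h$ be the least multiple of four above $C_1\log(nW/\varepsilon)$, for a large absolute $C_1$. Call a quantity *negligible* if it is $O(n^3W2^{-h/8})$. By the choice of $C_1$, any fixed sum of negligible terms is below $\varepsilon/32$.

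We derive a contradiction from $h(3N+1)\le n$. This proves (3).

For each table $F$, let $\alpha(F)$ index a system that generates $P_F$. Given $(\alpha,\phi)$, let $e^\phi$ be that system's network with the entries of $\phi$ hard-wired. It reads at most $nW$ entries.

Define a test that draws $\widetilde F$, forms the substitute $\widetilde e$ of $e^\phi$ using the kernel of system $\alpha$, and produces two outputs with independent coins:

1. It draws a training pair from the table's target and reports $\ell(\widetilde e(V),A)-\ell(e^\phi(V),A)$.
2. It runs the sampler with $\widetilde e$. It reports *success* if the output lies in the support, in a branch containing no entry of $\phi$.

The test reads at most $5nW/\gamma$ entries. Apply Lemma 6 with $J=2^{h/4}$. The TV error is negligible, and the branches touched by $\phi$ have total mass at most

$$\kappa=5nW2^{-h/2}.$$

**The first output has small mean.** Fix $(\alpha,\phi)$. Couple $F_\phi$ with a prior table that agrees with it outside $\phi$. The first outputs on the two tables agree unless $X_0$ is in a touched branch or the search keeps a touched $0$-prefix.

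The first event has probability at most $\kappa$. For the prior table, $\omega(x_0)$ is the posterior probability of $X_0=x_0$ given $V$. The total weight of touched $0$-prefixes thus has mean at most $\kappa$. By (R1) and Markov's inequality, the second event has probability at most $\kappa/\gamma$. Both bounds are negligible.

Lemma 4 applies on the prior table. Transferring back to the true table, the mean of the first output is at most $N2^{-L}$ plus negligible terms. It is therefore at most $\varepsilon/2$.

**Success is rare.** On $F_\phi$, condition on all entries in touched branches and apply Lemma 5. The success probability is negligible. By Lemma 6, it is below $\varepsilon/32$ on the true table.

**The margin forces success.** On the true table, $\phi\subseteq F$, so $e^\phi$ is the original network. Let

$$\Delta=\mathcal L_{P_F}(\widetilde e)-\mathcal L_{P_F}(e_{P_F}),$$

a function of $(F,\phi,\widetilde F)$. We have $\Delta\ge-1$ and $\mathbb E\Delta\le\varepsilon/2$. Markov's inequality applied to $1+\Delta$ gives

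$$\mathbb P\{\Delta\le\varepsilon\}\ge1-\frac{1+\varepsilon/2}{1+\varepsilon}\ge\frac\varepsilon4 .$$

On this event, $\widetilde e$ satisfies (2). The success set has $P_F$-mass at least $1-\kappa$, so the sampler succeeds with conditional probability at least $\frac12-\kappa\ge\frac14$. The overall success probability is at least $\varepsilon/16$, a contradiction. ∎

## C Proof of the sharp exponent

### C.1 Proof of Lemma 7

**The mixed target.** Fix $k$ and draw an independent table $G$. Define $P^*$ to follow $F$ through block $k-1$, reaching a prefix $u$. It then draws $y_k$ uniformly and sets $z_k=G(u,y_k)$, a uniform table entry. At later levels it uses entries of $G$ with the same law as those of $F$. Put

$$P^\lambda=(1-\lambda)P_F+\lambda P^*,$$

and write $m^\lambda$ for its regression function. A next-bit call to $P^\lambda$ reads at most $2n$ entries of $(F,G)$.

Project network outputs onto the unit ball, which does not increase error. Let $\alpha(F,G)$ index a network of error at most $\eta_0$ for $P^\lambda$. Apply Lemma 6, with $r=3nW$ and $J=2^{h/2}$, to the test that reports this network's squared loss on one training pair, with $\phi$ hard-wired.

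The loss is at most $4$. Passing to the table with only $\phi$ fixed changes its mean by at most $4\sqrt{W/J}$. Passing from there to a prior table changes it by at most $4Jr2^{-h}$, because the runs agree when $X_0$ is in an untouched branch.

Subtract the mean Bayes loss and fix a best value of $(\alpha,\phi)$. This gives one procedure $e$, reading at most $2nW$ entries, such that

$$\mathbb E|e-m^\lambda|^2\le\eta_1^2\tag{11}$$

under the training law of $P^\lambda$.

**Conditional weights.** The pair $\mathcal H=(V,F_{\le k-1})$ has the same law under the training laws of $P_F$ and $P^*$. Fix it. Write $\mathbb E_0$ for expectation over all remaining entries under their prior, and $F_k$ for the level-$k$ entries of $F$.

For a $k$-prefix $i=(u,y,z)$, let $\pi_i$ be its posterior probability given $\mathcal H$. Continue $i$ using the entries of $F$ at and below it. Let $R_i$ be the mean of $w_V$ over this continuation, divided by $\bar w_V(i)$. Let $a_i$ be the continuation's regression value at $V$. We omit indices with $\pi_i=0$ and set $a_i=0$ when $R_i=0$.

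The pairs $(R_i,a_i)$ are independent under $\mathbb E_0$, with $\mathbb E_0R_i=1$ and $|a_i|\le1$. The table $G$ gives independent copies $(R_i^*,a_i^*)$. Define

$$\Omega_i=2^h\,\mathbf 1\{F(u)=y\}\,\pi_iR_i,\qquad
\Omega_i^*=2^{2h}\,\mathbf 1\{G(u,y)=z\}\,\pi_iR_i^* .$$

Their sums $\Lambda$ and $\Lambda^*$ are the densities of the remaining entries under the two training laws, relative to the prior. In particular, both have $\mathbb E_0$-mean one. Moreover,

$$\Lambda m_N=\sum_i\Omega_ia_i,\qquad
m^\lambda=\frac{(1-\lambda)\sum_i\Omega_ia_i+\lambda\sum_i\Omega_i^*a_i^*}{(1-\lambda)\Lambda+\lambda\Lambda^*},\qquad
\mathbb E_0[\Lambda\mid F_k]=\frac{Z_k}{Z_{k-1}} .$$

Let $E=\{Z_k\le\Gamma Z_{k-1}\}$. Call $i=(u,y,z)$ **diffuse** if $\sum_{z'}\pi_{(u,y,z')}\le\Gamma2^{-h}$. On $E$, every index with $\Omega_i>0$ is diffuse.

Put $\theta=2^{-h/2}$, and define a measure on the unit ball by

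$$\nu(B)=\mathbb E_0\sum_{i\text{ diffuse}}\Omega_i\,\mathbf 1\{\Omega_i>\theta,\ a_i\in B\}
=\mathbb E_0\sum_{i\text{ diffuse}}\Omega_i^*\,\mathbf 1\{\Omega_i^*>2^{h/2},\ a_i^*\in B\}.\tag{12}$$

Both sides equal $\sum_{i\text{ diffuse}}\pi_i\,\mathbb E_0[R_i;\ 2^h\pi_iR_i>\theta,\ a_i\in B]$. Let $\beta\le1$ be the mass of $\nu$, and set

$$\zeta=\int\mathbb E_0|a-e|\,\nu(da),\qquad \zeta'=\mathbb E_0\big[\Lambda\,|e-m_N|\big].$$

**Bounding $\zeta'$.** The formula for $m^\lambda$ gives $\Lambda|m^\lambda-m_N|\le4\lambda\Lambda^*$. The component $P_F$ has weight at least $1/2$ in (11). Hence

$$\mathbb E\zeta'\le2\eta_1+4\lambda.\tag{13}$$

**Bounding $\zeta$.** Given $\mathcal H$, generate the training law of $P^*$ as follows. Draw the remaining entries $(F,G')$ from the prior, and independently draw $I=(u,y,z)$ from $\pi$. Obtain $G$ from $G'$ by setting $G(u,y)=z$ and replacing the entries at and below $I$ with an independent copy biased by $R_I^*$.

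Let $\mathcal B$ be the event that $I$ is diffuse and $\Omega_I^*>2^{h/2}$. By (12), the law of $a_I^*$ restricted to $\mathcal B$ is $\nu$. The output $e(F,G')$ is independent of $(\mathcal B,a_I^*)$ given $\mathcal H$. Therefore

$$\mathbb E\zeta=\mathbb E\big[|a_I^*-e(F,G')|;\ \mathcal B\big].$$

We compare $e(F,G')$ with $a_I^*$ in three steps.

- The runs on $(F,G')$ and $(F,G)$ agree unless the former reads an address beginning with $(u,y)$. That run is independent of $I$ given $\mathcal H$. The probability that this happens and $I$ is diffuse is at most $2nW\Gamma2^{-h}$.
- By (11), the mean of $|e(F,G)-m^\lambda|$ is at most $\eta_1/\sqrt\lambda$.
- On $\mathcal B$, the term $a_I^*$ has weight above $\lambda2^{h/2}$ in $m^\lambda$. All other weights sum to at most $(1-\lambda)\Lambda+\lambda\Lambda^*(G')$, which has mean one. Thus $\mathbb E[|m^\lambda-a_I^*|;\mathcal B]\le2^{1-h/2}/\lambda$.

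It follows that

$$\mathbb E\zeta\le4nW\Gamma2^{-h}+\eta_1/\sqrt\lambda+2^{1-h/2}/\lambda.\tag{14}$$

**Two predictors that ignore deeper levels.** Let

$$\mathcal V=\mathbb E_0\big[\mathbf 1_E\,\Lambda\,|m_N-m_k|^2\big].$$

Its mean is the left side of (8). Let $g$ be any function of $(\mathcal H,F_k)$ with values in the unit ball. Since $m_k$ is the conditional mean of $m_N$,

$$\mathcal V\le\mathbb E_0\big[\mathbf 1_E\,\Lambda\,|m_N-g|^2\big]\le2\,\mathbb E_0\big[\mathbf 1_E|S_g|\big],\qquad S_g=\sum_i\Omega_i(a_i-g).\tag{15}$$

Define

$$b_g=\mathbb E_0\Big[\sum_i\Omega_i\mathbf 1\{\Omega_i\le\theta\}(a_i-g)\,\Big|\,F_k\Big].$$

Given $F_k$, these summands are independent, and their total variance is at most $4\theta\,\mathbb E_0[\Lambda\mid F_k]$. By Jensen's inequality,

$$\mathbb E_0\big[\mathbf 1_E|S_g-b_g|\big]\le2\sqrt\theta+\mathbb E_0\Big[\mathbf 1_E\sum_i\Omega_i\mathbf 1\{\Omega_i>\theta\}|a_i-g|\Big].\tag{16}$$

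First choose $g$ to be the weighted average that makes $b_g=0$, or zero if its total weight vanishes. Equations (15) and (16) give

$$\mathcal V\le4\sqrt\theta+4\beta.\tag{17}$$

If $\beta>0$, we may instead choose $g=\mathbb E_0e$. Jensen's inequality gives $\int|a-g|\,d\nu\le\zeta$, and the triangle inequality gives $\mathbb E_0|e-g|\le2\zeta/\beta$. The right side of (16) is then at most $\rho=2\sqrt\theta+\zeta$.

On $E$, the event $\{\Lambda\le2\Gamma\}$ has conditional probability at least $1/2$ given $F_k$. On that event,

$$|b_g|\le\Lambda|m_N-e|+2\Gamma|e-g|+|S_g-b_g| .$$

Consequently $\mathbb E_0[\mathbf 1_E|b_g|]\le2(\zeta'+4\Gamma\zeta/\beta+\rho)$. Using (15) and $\beta\le1\le\Gamma$,

$$\mathcal V\le12\sqrt\theta+4\zeta'+22\,\Gamma\zeta/\beta.\tag{18}$$

The smaller of (17) and (18) is at most $12\sqrt\theta+4\zeta'+10\sqrt{\Gamma\zeta}$. When $\beta=0$, (17) alone gives this bound. Average over $\mathcal H$ and apply (13), (14) and Jensen's inequality to obtain (8). ∎

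### C.2 Proof of Theorem 2

Set

$$N=T+1\le2Q,\qquad \Gamma=8Q,\qquad \lambda=\frac{\eta^2}{512\,Q}.$$

Let $h$ be the least multiple of four above $C_2\log(nWQ/\eta)$. We again derive a contradiction from $h(3N+1)\le n$.

Let $\tau(v,F)$ be the first $k\ge1$ with $Z_k\le\Gamma Z_{k-1}$, or $N$ if there is none. Then $\mathbb E|m_\tau-m_N|^2$ is at most $2Q$ times the right side of (8).

The term $16\lambda$ contributes $\eta^2/16$. For large $C_2$ we have $\eta_1\le2c_0(\eta/Q)^5$, so the two terms containing $\eta_1$ contribute $O(\sqrt{c_0}\,\eta^2)$. Each remaining term is a negative power of $2^h$ times a fixed polynomial in $nWQ/\eta$. Choosing $c_0$ small and then $C_2$ large gives

$$\mathbb E|m_\tau(V)-m_N(V)|^2\le\eta^2/4,\qquad 2^{-h}\le1/\Gamma .$$

By Markov's inequality, $m_\tau$ has error at most $\eta$ for at least three quarters of the tables. The sampler run with $m_\tau$ must therefore land in the support of $P_F$ with probability at least $3/8$.

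On the other hand, suppose the calls in round $t$ are determined by $F_{\le t-1}$ and the sampler's coins. A reply $m_\tau(v)$ is determined by $F_{\le t}$ unless $Z_t>\Gamma Z_{t-1}$. This has conditional probability at most $1/\Gamma$. An oracle reply is determined by $F_{\le t}$ unless the call contains the prescribed $y_t$, which has probability at most $2^{-h}\le1/\Gamma$.

Whether either exception occurs is determined by $F_{\le t}$. By induction, with probability at least $1-Q/\Gamma=7/8$ no exception occurs and the output is determined by $F_{\le T}$. It then contains the prescribed $y_N$ with probability $2^{-h}\le1/8$. The probability of landing in the support is at most $1/4$, a contradiction. ∎

## D Proof for equivalent Gaussian layouts

We prove Theorem 3. Taking $C$ large ensures that $M$ exceeds any required absolute constant. We use the identity $-\sigma s_\sigma(U+\sigma\xi)=\mathbb E[\xi\mid\sigma,U+\sigma\xi]$.

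### D.1 Lower bound

Put $R=10\sqrt{\log M}$ and define

$$V=(\sigma,U+\sigma\xi),\qquad A=\frac{\xi}{R\sqrt D}\,\mathbf 1\{|\xi|\le R\sqrt D\}.$$

We have $\mathbb Ee^{|\xi|^2/(3D)}\le\sqrt3$ and $t\,\mathbf 1\{t>R^2\}\le12e^{t/3-R^2/4}$. Hence

$$\big\|\xi/\sqrt D-RA\big\|_{L^2}\le5e^{-R^2/8}\le M^{-11}.$$

Conditional expectation contracts this norm. After rescaling, the sampler tolerates regression error $\eta=1/(2RM)$ for the label $A$, and the networks attain error $2M^{-11}/R$. For large $M$, the latter is at most $c_0(\eta/M)^5$. Drop any empty rounds and apply Theorem 2 with $W=Q=M$. This gives $T\ge cn/\log M$.

### D.2 Evaluating the score

Use (9) with $D=2^b$, and let $\sigma$ be uniform on $\{q^{-1},\dots,q^{-T}\}$. Below, $o(1)$ denotes a quantity that tends to zero as $q\to\infty$ with $n,b$ fixed, uniformly in $P$.

At scale $\sigma=q^{-t}$, the normalized observation is

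$$Y=U/\sigma+\xi=H+\mathbf e_{X_t}+\upsilon+\xi,\qquad H=\sum_{s<t}q^{t-s}\mathbf e_{X_s},\qquad|\upsilon|\le\frac1{q-1}.$$

Distinct prefixes give values of $H$ at distance at least $q$, and $|H|\le q^T$. Let $\widehat H$ be the possible value nearest to $Y$. Gaussian tails give $\mathbb P\{\widehat H\ne H\}=o(1)$ and $\|\widehat H-H\|_{L^2}=o(1)$.

Let $p$ be the conditional law of the next block after the prefix encoded by $\widehat H$. With $v=Y-\widehat H$, define

$$\pi_a(Y)=\frac{p_ae^{v_a}}{\sum_{a'}p_{a'}e^{v_{a'}}}.$$

Computing $\pi$ takes at most $2^b-1$ oracle calls.

Call the model with $\upsilon$ removed the *ideal model*. Its law of $(X,Y)$ is within TV distance $o(1)$ of the true law. In the ideal model, on $\{\widehat H=H\}$, the vector $\pi$ is the posterior mean of $\mathbf e_{X_t}$ given $(H,Y)$. Its excess squared loss there is therefore $o(1)$.

Squared losses on the simplex are bounded, so the excess loss is also $o(1)$ in the true model. Equivalently, $\|\pi(Y)-\mathbb E[\mathbf e_{X_t}\mid Y]\|_{L^2}=o(1)$. It follows that

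$$\big\|Y-\widehat H-\pi(Y)-\mathbb E[\xi\mid Y]\big\|_{L^2}=o(1).\tag{19}$$

For large $q$, one network of work $2^b$ thus has error at most $M^{-11}$ for every $P$.

### D.3 Sampling

Let $\widehat s$ have error at most $\eta$. At scale $q^{-t}$, let $\widehat\pi(Y)$ be the projection of $Y-\widehat H+\sigma\widehat s_\sigma(\sigma Y)$ onto the simplex. By (5) and (19),

$$\mathbb E|\widehat\pi-\pi|\le\sqrt{DT}\,\eta+o(1).\tag{20}$$

The integrand is bounded, so (20) also holds in the ideal model.

Given the blocks generated so far, the sampler forms $H$, draws $v\sim\mathcal N(0,I_D)$, and queries at $Y=H+v$. It draws the next block from $\widehat p_a\propto\widehat\pi_ae^{-v_a}$.

Put $R_0=\log(4DT)+\frac12$. Then

$$\mathbb P\{\|v\|_\infty>R_0\}\le De^{-R_0^2/2}\le De^{1/2-R_0}=\frac1{4T}.$$

On the complementary event, $\widehat H=H$ for large $q$. The vector $(\pi_ae^{-v_a})_a$ is then proportional to $p$ and has total mass at least $e^{-R_0}$. Hence

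$$\operatorname{TV}(\widehat p,p)\le e^{2R_0}\sqrt D\,|\widehat\pi-\pi| .$$

On the same event, the ideal training density of $v$ relative to $\mathcal N(0,I_D)$ is $\sum_ap_ae^{v_a-1/2}\ge e^{-R_0-1/2}$. This transfers (20) to the sampler's query law when the prefix has law $P$.

Couple the sampler with an exact autoregressive draw until their first disagreement. Summing over blocks bounds the output TV error by

$$\tfrac14+Te^{3R_0+1/2}\sqrt D\,\big(\sqrt{DT}\,\eta+o(1)\big)\le\tfrac14+C'(DT)^5\eta+o(1).$$

Take $b=\lfloor\frac1{10}\log_2M\rfloor$ and $\eta=1/M$. Since $T\le n$ and $M\ge n^C$, the bound is below $1/2$ for large $C$ and $q$. The sampler makes $T=\lceil n/b\rceil=O(n/\log M)$ calls, and the network has work $2^b\le M$. ∎
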